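# The Slowest Width: Exact Limits of Adaptive Learning Rates in Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how many samples online SGD needs to train a centered quadratic network when its learning rate is chosen in the best possible way. In dimension $d$ and at width $1\ll m\le d^{o(1)}$, the answer is of order
$$d\log d\cdot\min\Big\{\sqrt m,\ \frac{\log d}{\log m}\Big\}.$$
Adding neurons therefore first slows learning and then speeds it up. At width $\log^2 d$, every learning-rate rule needs order $d\log^2 d/\log\log d$ samples, even for a noiseless teacher with one neuron. The lower bound allows arbitrarily large steps, chosen with knowledge of the teacher and the whole past. It is attained by normalizing the step with the square root of a running average of the loss. For $m\ge\log^2d$ we also find the exact sample complexity of the best fixed learning rate, which shows when adaptivity improves the scaling exponent.

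## 1 Introduction

Quadratic networks are a solvable model of scaling laws under feature learning. Gradient flow recovers the teacher directions one at a time, on a time scale of $\log d$, and the successive drops in the loss add up to a power law (Ben Arous et al., 2025). For online SGD, the number of samples is this time divided by the step size. The critical step size $1/d$ would give $d\log d$ samples, as it does in phase retrieval (Tan & Vershynin, 2023).

Anonymous (2027) study a learning rate that adapts to the accumulated prediction errors, for the student
$$\hat y(x,W)=\frac1m\sum_{i=1}^m\frac{\langle w_i,x\rangle^2-\|w_i\|^2}{\sqrt2},\qquad w_i\sim\mathcal N(0,I_d/d)\ \text{ at initialization}.\tag{1.1}$$
Their guarantee assumes $m\gg\log^2d$ and a base rate $1/(d\,\mathrm{polylog}\,d)$, and they leave its extension to the critical rate open. Both assumptions look technical, and the width enters their scaling law only through the approximation error. We ask whether the two are related:

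*When the learning rate may adapt in any way, how does the width limit the speed of learning?*

The limit comes from the directions of the student that carry no signal. Gradient noise inflates them geometrically. Because (1.1) subtracts the norms, the loss barely resists until their squared norm has grown by a factor $\sqrt m$. The network thus has a *noise budget* of $\log m$, and the best learning rate is the one that spends it most efficiently.

### 1.1 Our Contributions

- *A lower bound for all adaptive rules.* Theorem 1 gives an explicit number $N_*$ of samples before which no rule reaches a target loss (Table 1). In particular, the guarantee of Anonymous (2027) cannot be extended to the critical rate at subpolynomial width.
- *An optimal rule.* Theorem 2 attains $N_*$ to leading order, using only the observed losses, $d$, $m$ and the training horizon.
- *The value of adaptivity.* Theorem 3 does the same for the best fixed learning rate. For teacher strengths $j^{-\alpha}$, adaptivity improves the exponent exactly when the labels are noiseless and $\alpha>1$.

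| Width | Optimal number of samples, to leading order |
|---|---|
| $1\ll m\ll(\log d/\log\log d)^2$ | $\tfrac12\ell_k\sqrt m\,d\log d$ |
| $m\sim\log^2d$ (asymptotically the slowest) | $\ell_k^2\,d\log^2d/(2\log\log d)$ |
| $\log^2d\le m\le d^{o(1)}$ | $\ell_k^2\,d\log^2d/\log m$ |

*Table 1: Samples needed to learn $k$ teacher directions. The constant $\ell_k$ is defined in (2.2).*

### 1.2 Additional Related Works

**Width and escape from the saddle.** Ben Arous et al. (2021) bound the escape time of spherical SGD in single-index models, and Barzilai & Shamir (2026) give lower bounds for unconstrained SGD that hide polylogarithmic factors. The closest works on width are Arnaboldi et al. (2023) and Bocchi et al. (2026). They study uncentered quadratic networks and find that width helps only modestly. The student (1.1) behaves differently. Goldt et al. (2019) observed that superfluous neurons absorb SGD noise and raise the final error, and Xu & Du (2023) showed that overparameterization slows the final convergence of gradient descent. Our slowdown occurs before any feature has been found.

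**Optimal schedules.** For linear models, Bordelon & Mori (2026) and Li et al. (2026) optimize the schedule, and Lavie et al. (2026) analyze normalized SGD. Inverse-square-root schedules appear in Bordelon & Mori (2026) and Wang & Mahoney (2026), and the underlying Cauchy–Schwarz argument is familiar from thermodynamic length (Salamon & Berry, 1983). Our rule is a scalar, loss-based relative of RMSprop (Tieleman & Hinton, 2012) and of the rule of Anonymous (2027). What we add is the noise budget, and the proof that no adaptive rule can evade it.

## 2 Problem Setting

**Notation.** All limits are taken as $d\to\infty$, with $m\to\infty$ and $\log m=o(\log d)$. "W.h.p." means with probability $1-o(1)$. Constants may depend on all parameters declared fixed. Error terms are uniform in time and in the learning-rate rule. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|$ is the operator norm.

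### 2.1 Student-teacher Setting

**Teacher network.** Fix $\sigma\ge0$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\lambda_j^2=1$ and distinct positive terms. Let $\Psi=\sum_{j\le r}\lambda_j\theta_j\theta_j^\top$, with orthonormal $\theta_j$ and $r\to\infty$. Zero coefficients are allowed, so teachers of finite rank are included. With $H(x)=(xx^\top-I)/\sqrt2$, the data are
$$y=\langle\Psi,H(x)\rangle+\sigma\nu,\qquad (x,\nu)\sim\mathcal N(0,I_{d+1}).$$

**Student network.** For the student (1.1), put $U=W/\sqrt m$, $G=UU^\top$, $A=U^\top U$ and $\Delta=\Psi-G$. The population loss is $\mathcal P=\|\Delta\|_F^2+\sigma^2$.

**Training.** Online SGD on the squared loss, with step $m\gamma_t/4$ and a fresh sample at each iteration, reads
$$U_{t+1}=U_t+\gamma_te_tH(x_t)U_t,\qquad e_t=y_t-\hat y(x_t,W_t).\tag{2.1}$$
A *rule* chooses $\gamma_t\in[0,\infty)$ as any measurable function of the teacher, the initialization, the samples before time $t$ and independent randomness.

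**Target.** Define
$$f_j=\frac1{2\lambda_j},\qquad p_j=\sigma^2+\sum_{i\ge j}\lambda_i^2,\qquad \pi(f)=\sigma^2+\sum_j\lambda_j^2\,\mathbb 1\{f<f_j\}.$$
Up to the normalization of time, $\pi$ is the gradient-flow staircase of Ben Arous et al. (2025). Fix $k$ with $\lambda_k>0$ and a level $p\in(p_{k+1},p_k)$. We study $\mathcal T=\inf\{t:\mathcal P_t\le p\}$. The teacher enters through
$$\ell_k=\int_0^{f_k}\sqrt{\pi(f)}\,df,\qquad \Sigma_k=\int_0^{f_k}\pi(f)\,df.\tag{2.2}$$

## 3 Main Results

### 3.1 Warm Up: A Scalar Model

This subsection is heuristic and is not used in the proofs. Let $F_t=\sum_{u<t}\gamma_u$ and $L=\ell_k\log d$. Almost all eigenvalues of $A$ share a value $h$, initially $1/m$, and
$$\log\frac{h_{t+1}}{h_t}\approx\frac d2\gamma_t^2\mathcal P_t-2\gamma_th_t,\qquad \mathcal P_t\approx\pi(F_t/\log d)+mh_t^2 .$$
To reach the target, the rule must cover the length $\sum_t\gamma_t\sqrt\pi=L$.

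While $h\ll m^{-1/2}$, the only constraint is the budget $d\sum_t\gamma_t^2\mathcal P_t\le\log m$. By Cauchy–Schwarz, $dT_1$ such steps cover a length of at most $\sqrt{T_1\log m}$. Once the budget is spent, the two terms in the drift must balance. This forces $\gamma\sqrt\pi\le2/(d\sqrt m)$, so $dT_2$ further steps cover at most $2T_2/\sqrt m$. In both phases the best choice is $\gamma\propto\mathcal P^{-1/2}$.

### 3.2 Discrete Dynamics: The Optimal Sample Complexity

Define
$$\Phi_m(L)=\min\Big\{T_1+T_2:\ T_i\ge0,\ \sqrt{T_1\log m}+\frac{2T_2}{\sqrt m}\ge L\Big\}=\begin{cases}\dfrac{L^2}{\log m},&4L\le\sqrt m\log m,\\[2mm] \dfrac{\sqrt m\,L}2-\dfrac{m\log m}{16},&\text{otherwise,}\end{cases}$$
and set $N_*=d\,\Phi_m(\ell_k\log d)$.

**Theorem 1 (Lower bound).** *For every fixed $\varepsilon>0$,*
$$\sup_{\text{rules}}\ \mathbb P\big[\mathcal T\le(1-\varepsilon)N_*\big]\to0 .$$

For the matching rule, let $\hat{\mathcal P}_t$ be the average of the previous $J=\lceil d^{1/4}\rceil$ observed losses $e_u^2$. Given a horizon $N$, put $N_1=\min\{N,\lfloor dm\log m/16\rfloor\}$. Set $\gamma_t=0$ for $t<J$, and afterwards
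$$\gamma_t=\frac{\omega_t}{d\sqrt{\hat{\mathcal P}_t}},\qquad \omega_t^2=\begin{cases}(1-\varepsilon)\,d\log m/N_1,&t<N_1,\\ 8/m,&N_1\le t<N,\\ 1/(m\log m),&t\ge N.\end{cases}\tag{ROOT}$$

**Theorem 2 (Upper bound).** *Fix $\varepsilon\in(0,1/2)$. If $(1+2\varepsilon)N_*\le N=O(N_*)$, then (ROOT) satisfies $\mathcal T\le(1+\varepsilon)N$ w.h.p.*

We draw three consequences.

- *A slowest width.* $N_*$ increases with $m$ until $\sqrt m(1+\log m)=4L$, that is, until $m\sim(2\ell_k\log d/\log\log d)^2$, and decreases afterwards. Its maximum is asymptotic to $\ell_k^2d\log^2d/(2\log\log d)$, as is its value at $m\sim\log^2d$.
- *The critical rate is unattainable.* The guarantee of Anonymous (2027) reduces the risk within $O(\eta^{-1}\log d)$ steps at base rate $\eta$. Suppose $m\ge\log^2d$ and $\eta\gg\log m/(d\log d)$, which includes $\eta\asymp1/d$. Theorem 1 with $k=1$ shows that the excess risk is then at least $1-o(1)$ throughout these steps.
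- *Constant and polynomial widths.* The theorems hold along every admissible sequence $m(d)$. By a diagonal argument, for each $\varepsilon$ there is $\beta>0$ such that their bounds hold with probability $1-\varepsilon$ for all large $d$ and $1/\beta\le m\le d^\beta$. The cost returns to order $d\log d$ at both ends of this range.

### 3.3 Comparison with a Fixed Learning Rate

**Theorem 3.** *Assume $m\ge\log^2d$, fix $\varepsilon>0$, and let $N_{\rm fix}=f_k\Sigma_k\,d\log^2d/\log m$. Every constant learning rate has $\mathcal T>(1-\varepsilon)N_{\rm fix}$ w.h.p. Some constant learning rate has $\mathcal T\le(1+\varepsilon)N_{\rm fix}$ w.h.p.*

Adaptivity therefore saves exactly the factor $f_k\Sigma_k/\ell_k^2$. By Cauchy–Schwarz, this factor exceeds $1$ whenever $k\ge2$.

For $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1/2$, the excess risk after $k$ directions is of order $k^{1-2\alpha}$, and $\pi(f)-\sigma^2\asymp(1+f)^{(1-2\alpha)/\alpha}$. Evaluating (2.2) gives the best excess risk after $\bar t\,d\log^2d/\log m$ samples, where $d\to\infty$ first and $\bar t$ is large:

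| Regime | Best adaptive rule | Best fixed rate |
|---|---|---|
| $\sigma>0$ | $\bar t^{(1-2\alpha)/(2\alpha)}$ | $\bar t^{(1-2\alpha)/(2\alpha)}$ |
| $\sigma=0,\ \alpha<1$ | $\bar t^{\,1-2\alpha}$ | $\bar t^{\,1-2\alpha}$ |
| $\sigma=0,\ \alpha=1$ | $1/\bar t$ | $(\log\bar t)/\bar t$ |
| $\sigma=0,\ \alpha>1$ | $\bar t^{\,1-2\alpha}$ | $\bar t^{(1-2\alpha)/\alpha}$ |

The adaptive exponents are those of Anonymous (2027). Our results identify the sample scale on which they are optimal, and prove the separation from every fixed rate.

## 4 Overview of Proof Techniques

**Step 1: A statistic for the idle directions.** An arbitrary rule can make the spectrum of $A$ very uneven. The harmonic mean $h=m/\operatorname{Tr}A^{-1}$ still obeys the drift of Section 3.1 as an inequality.

**Step 2: Large steps.** A very large step can shrink $h$, but it also creates a large eigenvalue. Adding a small multiple of $\log\operatorname{Tr}A$ to $\log h$ gives a potential that large steps increase as well (Lemma 1).

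**Step 3: Features cannot arrive early.** The column space of $U$ evolves as in Oja's algorithm (Oja & Karhunen, 1985). Its expected alignment with $\theta_j$ grows at relative rate at most $2\gamma\lambda_j$, and a large step adds only $O(1/d)$ (Lemma 2).

**Step 4: Features arrive on time.** For small steps, the geometric mean of the top $n$ eigenvalues of $A$ obeys a closed scalar inequality for each $n$. So does each diagonal entry of the inverse of the signal block of $G$. Together these bound the loss from above (Proposition 3).

## 5 Conclusion

In the centered quadratic network, width determines how much gradient noise training can absorb. This sets a speed limit for all scalar learning-rate rules, and root-loss normalization attains it.

**Limitations and future directions.** (i) We treat the first time at which a fixed loss level is reached, with Gaussian label noise. The exact constant at width $d^\beta$ remains open. (ii) The lower bound concerns the centering and initialization in (1.1), with one sample per step. It does not cover momentum, weight decay, coordinatewise preconditioning, or steps that depend on the current sample. (iii) The error terms decay slowly, so we make no quantitative claim at moderate $d$.

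## A One-step Estimates

### A.1 Preliminaries

For a single step we condition on the past, drop the index $t$, and mark updated quantities with a prime. Let $\Pi$ be the projector onto the column space of $U$, and set
$$s=\gamma\sqrt{\mathcal P},\quad \xi=\frac{\gamma e}{\sqrt2},\quad \rho=\frac\xi{1-\xi},\quad \chi=2\rho+\rho^2\|x\|^2,\quad \zeta=A^{-1/2}U^\top x\sim\mathcal N(0,I_m).$$
Then $\mathbb E\xi=0$, $\mathbb E\xi^2=s^2/2$, $\|\zeta\|=\|\Pi x\|$, and
$$U'=(1-\xi)(I+\rho xx^\top)U,\qquad A'=(1-\xi)^2A^{1/2}(I+\chi\zeta\zeta^\top)A^{1/2}.\tag{A.1}$$
The factor multiplying $U$ is a.s. invertible, so $U_t$ has rank $m$ at all times. At initialization, $\|mA_0-I\|=o(1)$ w.h.p.

We use four standard facts.

- *Wick's formula.* For symmetric $B$,
$$\mathbb E[e\,x^\top Bx]=\sqrt2\langle\Delta,B\rangle,\qquad \mathbb E[e^2x^\top Bx]=\mathcal P\operatorname{Tr}B+4\langle\Delta^2,B\rangle.\tag{A.2}$$
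- *Hypercontractivity.* A Gaussian polynomial $g$ of degree $n$ satisfies $\|g\|_{L^q}\le(q-1)^{n/2}\|g\|_{L^2}$ for $q\ge2$.
- *Anticoncentration* (Carbery & Wright, 2001). If $n\le2$ and $g\ne0$, then $\mathbb P[|g|\le u\|g\|_{L^2}]\le C\sqrt u$.
- *Ville's inequality.* A nonnegative supermartingale satisfies $\mathbb P[\sup_tX_t\ge u]\le\mathbb EX_0/u$.

The event
$$\mathcal E=\big\{|\xi|\le s\log^2d,\ \ \|\zeta\|^2\le m\log^2d,\ \ |\|x\|^2-d|\le\sqrt d\log^2d\big\}$$
fails with probability smaller than any power of $1/d$.

Let $M=m\log^7d=d^{o(1)}$. A step is *small* if $ds^2\le1/M$, and *large* otherwise. For a small step,
$$(|\xi|+d\xi^2)(1+\|\zeta\|^2)=o(1)\quad\text{and}\quad\chi=2\xi+(1+o(1))d\xi^2\qquad\text{on }\mathcal E.\tag{A.3}$$
From now on $\sum'$ denotes a sum over small steps only. We put
$$F_t=\sum\nolimits'_{u<t}\gamma_u,\qquad Q_t=d\sum\nolimits'_{u<t}s_u^2,$$
and let $n_t$ be the number of large steps before time $t$.

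### A.2 The Potential

Let $h=m/\operatorname{Tr}A^{-1}$, $\kappa=\sqrt{\log m}/\log d$, $\vartheta=1/20$, and
$$V=\log h+\kappa\log\operatorname{Tr}A .$$

**Lemma 1.** *There is an absolute constant $c_*>0$ such that, for large $d$, all $U$ of rank $m$ and all $\gamma\ge0$, we have $\mathbb E\exp(-\vartheta(V'-V))\le\exp(-\vartheta\phi)$, where*
$$\phi=\begin{cases}(1-o(1))\,ds^2/2-2\gamma h-2\kappa s-d^{-10}&\text{for a small step,}\\ c_*/M&\text{for a large step.}\end{cases}$$

*Proof.* Put $B_1=UA^{-2}U^\top/\operatorname{Tr}A^{-1}$, $B_2=G/\operatorname{Tr}A$ and $q_i=x^\top B_ix$. Both matrices are positive semidefinite with trace one, and $q_i\le\|\zeta\|^2$. By (A.1) and the Sherman–Morrison formula,
$$V'-V=2(1+\kappa)\log|1-\xi|-\log\Big(1-\frac{\chi q_1}{1+\chi\|\zeta\|^2}\Big)+\kappa\log(1+\chi q_2).\tag{A.4}$$
Since $\chi\ge-1/\|x\|^2$, we have $I+\chi\zeta\zeta^\top\succeq\beta I$ with $\beta=1-\|\Pi x\|^2/\|x\|^2$. The last two terms of (A.4) are thus at least $\log\beta$ and $\kappa\log\beta$, and
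$$\exp(-\vartheta(V'-V))\le\Xi:=\big((1-\xi)^2\beta\big)^{-\vartheta(1+\kappa)}.$$
As $\|1-\xi\|_{L^2}\ge1$, anticoncentration bounds $\mathbb E|1-\xi|^{-a}$ for every $a\in(0,1/2)$, uniformly in $\gamma$. Every fixed moment of $1/\beta$ is bounded. Since $4\vartheta(1+\kappa)\le2/5$, Hölder's inequality gives $\mathbb E\Xi^2\le C$. The contribution of $\mathcal E^c$ is therefore smaller than any power of $1/d$.

*Small steps.* On $\mathcal E$, expand (A.4) using (A.3) and $\chi^2\|\zeta\|^2=o(d\xi^2)$. This gives
$$\exp(-\vartheta(V'-V))=1-\vartheta\big[2\xi(q_1-1)+2\kappa\xi(q_2-1)+d\xi^2q_1\big]+o(1)\,d\xi^2(1+q_1+q_2).$$
By (A.2), the three terms in the bracket have expectations
$$2\gamma\langle\Delta,B_1\rangle\ge-2\gamma\langle G,B_1\rangle=-2\gamma h,\qquad 2\kappa\gamma\langle\Delta,B_2\rangle\ge-2\kappa s,\qquad \mathbb E[d\xi^2q_1]\ge ds^2/2 .$$
The remainder has expectation $o(ds^2)$, which proves this case.

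*Large steps with $s\le d^{-1/4}$.* On $\mathcal E$ we have $V'-V\ge-d^{-1/5}$. For a small absolute constant $c_0$, the event $\{|\xi|\ge c_0s,\ q_1\ge c_0\}$ has probability at least $1/2$. On its intersection with $\mathcal E$ we have $|\rho|\|x\|^2\to\infty$, so $\chi\ge\rho^2\|x\|^2/2\ge c_1/M$. The middle term of (A.4) increases with $\chi$, so it is at least $c_0c_1/(2M)$ there. The claim follows because $d^{-1/5}=o(1/M)$.

*Large steps with $s>d^{-1/4}$.* With probability $1-o(1)$ we have $|\xi|\ge d^{-1/3}$, $q_2\ge d^{-1/12}$ and $\|x\|^2\ge d/2$. Then $|\rho|\ge d^{-1/3}/2$ and $\chi q_2\ge d^{1/5}$, so
$$\exp(-\vartheta(V'-V))\le\Xi\exp\big(-\vartheta\sqrt{\log m}/5\big).$$
Using $\mathbb E\Xi^2\le C$ on the complement, the whole expectation is $o(1)$. ∎

### A.3 Alignment

Write $\Psi_{\ge j}=\sum_{j\le i\le r}\lambda_i\theta_i\theta_i^\top$ and $\Psi_{<j}=\Psi-\Psi_{\ge j}$.

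**Lemma 2.** *Fix $j$. For any rule, w.h.p. every $t\le d^2$ with $Q_t+n_t/M\le\log^3d$ satisfies*
$$\|\Psi_{\ge j}\Pi_t\|_F^2\le\frac{M^3}d\exp(2\lambda_jF_t).$$

*Proof.* Let $\theta$ be a teacher direction with strength $\lambda$. Put $a=\|\Pi\theta\|^2$, $x_\perp=(I-\Pi)x$, $X=\langle\theta,\Pi x\rangle$ and $X_\perp=\langle\theta,x_\perp\rangle$. The new column space lies in the span of the old one and $x_\perp$. Hence every step satisfies
$$\mathbb Ea'\le a+\mathbb E[X_\perp^2/\|x_\perp\|^2]\le a+2/d.$$

More precisely, the step replaces the unit vector $v=\Pi x/\|\zeta\|$ by the direction of $v+\rho\|\zeta\|x$, and preserves the orthogonal complement of $v$ in the column space. Therefore
$$a'-a=\frac{2\rho(1+\rho\|\zeta\|^2)XX_\perp+\rho^2\|\zeta\|^2X_\perp^2-\rho^2\|x_\perp\|^2X^2}{1+\chi\|\zeta\|^2}.$$
Consider a small step, on $\mathcal E$. The first term equals $2\xi XX_\perp(1+\psi)$ with $|\psi|\le C(|\xi|+d\xi^2)(1+\|\zeta\|^2)$, and the last is at most $-d\xi^2X^2/2$. Moreover
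$$2|\xi X\psi X_\perp|\le d\xi^2X^2/2+2\psi^2X_\perp^2/d,\qquad \psi^2/d\le C\xi^2(1+\|\zeta\|^2).$$
It follows that $a'-a\le2\xi XX_\perp+C\xi^2(1+\|\zeta\|^2)X_\perp^2$. By (A.2) and $G(I-\Pi)=0$,
$$\mathbb E[2\xi XX_\perp]=2\gamma\,\theta^\top\Pi\Psi(I-\Pi)\theta\le2\gamma\lambda a .$$
So a small step has $\mathbb Ea'\le(1+2\gamma\lambda)a+Cms^2+d^{-10}$.

Let $b_t$ be the additive term at step $t$, namely $Cms_t^2+d^{-10}$ or $2/d$. Summing over $\theta_i$, $i\ge j$, with weights $\lambda_i^2$ shows that
$$\exp(-2\lambda_jF_t)\|\Psi_{\ge j}\Pi_t\|_F^2+M^2/d-\sum_{u<t}b_u$$
is a supermartingale with initial mean at most $2M^2/d$. Since $b_t$ is known at time $t$, we may stop just before the sum exceeds $M^2/d$, which keeps the process nonnegative. The times in the statement have $\sum_{u<t}b_u\le CM\log^3d/d\le M^2/d$. Ville's inequality now gives the claim with probability $1-2/M$. ∎

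## B Proofs of the Lower Bounds

We may assume $\mathcal T=O(d\log^2d/\log m)$, because $N_*$ and $N_{\rm fix}$ are at most of this order. Fix a small $\delta>0$, and write $T=\mathcal T/d$ and $L=\ell_k\log d$.

**Step 1: The budget inequality.** Let $t_1$ be the first time that $V_t\ge v_*:=-\frac12\log m-\log\log m$. Apply Lemma 1 and Ville's inequality from each of the stopping times $t_0\in\{0,t_1\}$. W.h.p., for all $t\ge t_0$,
$$\sum_{t_0\le u<t}\phi_u\le V_t-V_{t_0}+\sqrt{\log m}.$$
We have $2\kappa s\le\delta ds^2/4+4\kappa^2/(\delta d)$ and $\kappa^2T=O(1)$. Hence, for $t_0\le t\le\mathcal T$,
$$\sum\nolimits'_{t_0\le u<t}\Big[(1-\delta)\frac d2\gamma_u^2\mathcal P_u-2\gamma_uh_u\Big]+\frac{c_*(n_t-n_{t_0})}M\le V_t-V_{t_0}+o(\log m).\tag{B.1}$$
Initially $V_0=-\log m+o(1)$. At time $\mathcal T$ we have $\|G\|_F\le2$, so $h\le2/\sqrt m$ and $\operatorname{Tr}A\le2\sqrt m$. This gives $V_{\mathcal T}\le v_*+o(\log m)$.

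**Step 2: A floor for the loss.** Let $g_1\ge\dots\ge g_m$ be the eigenvalues of $A$. The inequality between quadratic and harmonic means gives
$$\sum_{i>n}g_i^2\ge(1-n/m)^3\,mh^2.\tag{B.2}$$
Take $n=\lceil\sqrt m\rceil$. By the Hoffman–Wielandt inequality, $\sqrt{\mathcal P}\ge(\sum_{i>n}g_i^2)^{1/2}-o(1)$. Since $\mathcal P_t>p>0$ for $t<\mathcal T$, we obtain $mh_t^2\le(1+o(1))\mathcal P_t$ at these times.

In particular, $2\gamma h\le3s/\sqrt m\le ds^2/4+9/(dm)$. Then (B.1) gives $Q_{\mathcal T}+n_{\mathcal T}/M=O(\log^2d)$, so Lemma 2 applies up to time $\mathcal T$.

Suppose that $j\le k$, $t\le\mathcal T$ and $(1+\delta)F_t<f_j\log d$. Lemma 2 gives $\|\Psi_{\ge j}\Pi_t\|_F=o(1)$. We expand
$$\mathcal P=\sigma^2+\|\Psi_{\ge j}\|_F^2+\|\Psi_{<j}-G\|_F^2-2\langle\Psi_{\ge j}\Pi,G\rangle .$$
Here $\|G\|_F\le1+\|\Psi_{<j}-G\|_F$, and $\|\Psi_{<j}-G\|_F^2\ge\sum_{i\ge j}g_i^2$ by the Eckart–Young theorem. With (B.2), this yields $\mathcal P_t\ge(1-o(1))(p_j+mh_t^2)$.

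As $p<p_k$, we must have $(1+\delta)F_{\mathcal T}\ge f_k\log d$. Let $\pi_t^-=\pi((1+\delta)F_t/\log d)$ while the argument is below $f_k$, and $\pi_t^-=0$ afterwards. We have shown that
$$\mathcal P_t\ge(1-o(1))(\pi_t^-+mh_t^2)\qquad(t<\mathcal T).\tag{B.3}$$
Left Riemann sums of a nonincreasing function dominate its integral, so
$$\sum\nolimits'_{t<\mathcal T}\gamma_t\sqrt{\pi_t^-}\ge\frac L{1+\delta},\qquad \sum\nolimits'_{t<\mathcal T}\gamma_t\pi_t^-\ge\frac{\Sigma_k\log d}{1+\delta}.\tag{B.4}$$

**Step 3: Proof of Theorem 1.** We may assume $T\le\Phi_m(L)\le\min\{L^2/\log m,\sqrt mL/2\}$. Consider the sets of steps
$$I_1=\{0\le t<\min(t_1,\mathcal T)-1\},\qquad I_2=\{t_1\le t<\mathcal T\}.$$
Put $T_i=|I_i|/d$ and $L_i=\sum'_{I_i}\gamma_t\sqrt{\pi_t^-}$. The one omitted step contributes $o(1)$ to the first sum in (B.4). By Cauchy–Schwarz, $L_i^2\le T_i\,d\sum'_{I_i}\gamma_t^2\pi_t^-$.

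On $I_1$ we have $V<v_*$. Since $\operatorname{Tr}A\ge mh$, this forces $h<1/(\sqrt m\log m)$. Consequently
$$2\gamma h\le\delta\frac d2\gamma^2\mathcal P+\frac{2h^2}{\delta dp}=\delta\frac d2\gamma^2\mathcal P+o\Big(\frac1{dm}\Big).$$
The potential rises by at most $\frac12\log m$ over $I_1$, so (B.1) and (B.3) give
$$(1-3\delta)L_1^2\le(1+o(1))T_1\log m+o(T_1^2/m).$$

Over $I_2$ the potential rises by at most $o(\log m)$. Completing the square,
$$(1-2\delta)\frac{dm}2(\gamma h)^2-2\gamma h\ge-\frac2{(1-2\delta)dm}.$$
So (B.1) and (B.3) give
$$(1-2\delta)L_2^2\le\frac{4T_2^2}{(1-2\delta)m}+o(T_2\log m).$$

Both error terms are $o(L^2)$. Taking square roots and using (B.4),
$$\sqrt{T_1\log m}+2T_2/\sqrt m\ge(1-O(\delta))L.$$
Hence $T\ge\Phi_m((1-O(\delta))L)$. The definition of $\Phi_m$ implies
$$\Phi_m(cL)\le c^2\Phi_m(L)\qquad(c\ge1),\tag{B.5}$$
so $\mathcal T\ge(1-O(\delta))N_*$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

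**Step 4: Lower bound in Theorem 3.** Now $T/m=o(1)$. Apply (B.1) on $[0,\mathcal T)$ and complete the square as on $I_2$. This gives
$$d\sum\nolimits'_{t<\mathcal T}\gamma_t^2\pi_t^-\le(1+O(\delta))\log m.$$
For a constant rate $\gamma$, (B.4) then implies $\gamma\le(1+O(\delta))\log m/(\Sigma_k\,d\log d)$. Since $\gamma\mathcal T\ge F_{\mathcal T}\ge f_k\log d/(1+\delta)$, we obtain $\mathcal T\ge(1-O(\delta))N_{\rm fix}$. ∎

## C Dynamics under Small Steps

The next proposition is a rigorous one-sided version of the scalar model, in which $z_t^2$ plays the role of $mh_t^2$. For fixed $\delta>0$, write
$$\pi_t^+=\pi\Big(\frac{F_t}{(1+\delta)\log d}\Big).$$

**Proposition 3.** *Fix $\bar P$, $\bar F\ge f_1$ and $\delta>0$. Let $m^{-1/2}\le\iota=o(1)$. Let $S\le d^2$ be a stopping time such that, for $t<S$,*
$$\mathcal P_t\le\bar P,\qquad F_t\le\bar F\log d,\qquad\gamma_t=O(\iota/d).$$
*There are a constant $C_1$, depending only on $\sigma$, $(\lambda_j)$ and $\bar F$, and a process $z_t>0$ such that w.h.p., for all $t\le S$:*

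*(a) $\mathcal P_t\le C_1+z_t^2$.*

*(b) $\mathcal P_t\le\pi_t^++z_t^2+o(1)$.*

*(c) $\log z_t^2\le-\log m+(1+o(1))Q_t+o(\iota F_t)+O(1)$.*

*(d) Suppose $\iota=O(m^{-1/2})$. If $b=O(1)$ and $d\gamma_u\mathcal P_u\le4b/\sqrt m$ for $t_0\le u<t$, then*
$$z_t\le b+o(1)+\min\Big\{(z_{t_0}-b)_+,\ \frac{\sqrt m}{2(F_t-F_{t_0})}\Big\}.$$

*Proof.* Let $K$ be the number of $j$ with $f_j\le2\bar F$. Put $\Theta=[\theta_1,\dots,\theta_K]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. All steps before $S$ are small, and $Q_S=O(\log d)$. By Lemma 2, for $t\le S$,
$$\|\Psi_{\ge K+1}\Pi_t\|_F\le d^{-1/5},\qquad\text{and hence}\qquad\operatorname{Tr}(\Psi\Pi_t)\le\sqrt K+o(1).\tag{C.1}$$

**Step 1: Removing the noise.** Let $B$ be one of the projectors $I$, $I-\Theta\Theta^\top$ or $\theta_i\theta_i^\top$ with $i\le K$, and put $A^B=U^\top BU$. Its expected increment is
$$D^B=2\gamma U^\top B\Psi U-\gamma(A^BA+AA^B)+\gamma^2U^\top\mathbb E[e^2HBH]U.\tag{C.2}$$
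We have $2H^2=(\|x\|^2-2)xx^\top+I$, and $\|x\|^2-d$ has $L^2$ norm $\sqrt{2d}$. So (A.2) gives
$$0\preceq\mathbb E[e^2HBH]\preceq\mathbb E[e^2H^2]\preceq(1+o(1))\frac d2\mathcal PI+2d\Delta^2.\tag{C.3}$$

Before $S$, the Frobenius norm of an increment of $A^B$ has $L^2$ norm at most $C(s+ds^2)\operatorname{Tr}A=O(\gamma\sqrt m)$. The martingale part of $A^B$ thus has total variance at most $d^{-1+o(1)}$. By Doob's inequality, its norm stays below $d^{-1/3}$ w.h.p.

Let $\tilde A^B(u)$ be the continuous path that starts at $A_0^B+d^{-1/4}I$ and has derivative $D_t^B$ on $(t,t+1)$. Then
$$A^B_{\lfloor u\rfloor}\preceq\tilde A^B(u)\preceq A^B_{\lfloor u\rfloor}+2d^{-1/4}I\qquad(0\le u\le S).\tag{C.4}$$
The path is piecewise linear. Outside finitely many times, its ordered eigenvalues therefore have derivatives $v_i^\top D_t^Bv_i$, for some orthonormal eigenbasis $(v_i)$.

**Step 2: The spectrum.** Take $B=I$. Let $\tilde g_i$ be the ordered eigenvalues of $\tilde A$, and let $\mu_n$ be the geometric mean of the largest $n$. By (C.4), for any $R\succeq0$,
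$$\sum_{i\le n}\frac{v_i^\top U^\top RUv_i}{\tilde g_i}\le\operatorname{Tr}(R\Pi),\qquad v_i^\top Av_i\le\tilde g_i,\qquad v_i^\top A^2v_i\ge\tilde g_i(\tilde g_i-4d^{-1/4}).$$
Use these with $R=\Psi$ and $R=\Delta^2$, together with (C.1)–(C.3) and the AM–GM inequality. For every $n\le m$ we get
$$\frac d{du}\log\mu_n\le2\gamma_t\Big(\tau_t+\frac{C_2}n-\mu_n\Big),\qquad \tau_t=(1+o(1))\frac{d\gamma_t\mathcal P_t}4,\quad C_2=\sqrt K+1.\tag{C.5}$$
Since $\mu_n(0)\le2/m\le C_2/n$ and $\tau_t=O(\iota)$, we have $g_n\le\mu_n\le O(\iota)+C_2/n$ up to time $S$.

Set $n_*=\lceil\iota^{-3/2}\rceil\le m$ and $z_t=\sqrt m\,\mu_{n_*}(t)$. As $n_*\iota^2=o(1)$, for every $K'\ge0$,
$$\sum_{n>K'}g_n^2\le z_t^2+2C_2^2\sum_{n>K'}n^{-2}+o(1).\tag{C.6}$$
Taking $K'=0$ proves (a) with $C_1=\sigma^2+1+4C_2^2$. Dropping $-\mu_n$ in (C.5) and integrating proves (c).

In case (d), $\sqrt m/n_*=o(1)$, so $\sqrt m(\tau_u+C_2/n_*)\le b'$ for some $b'=b+o(1)$. By (C.5), $w=(z-b')_+$ satisfies $\dot w\le-2\gamma w^2/\sqrt m$. Integrating proves (d).

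**Step 3: Upper bounds on the blocks.** Let $B=\theta_i\theta_i^\top$ and $\lambda_B=\lambda_i$, or let $B=I-\Theta\Theta^\top$ and $\lambda_B=0$. By (C.1), $U^\top B\Psi U=\lambda_BA^B+o(1)$. By (C.2)–(C.4) and $A\succeq A^B$, the top eigenvalue $g$ of $\tilde A^B$ satisfies
$$\dot g\le2\gamma\big(g(\lambda_B-g)+o(1)\big),\qquad g(0)=o(1).$$
Hence $\|A^B\|\le\lambda_B+o(1)$. For the signal block $\Gamma=\Theta^\top G\Theta$, this gives
$$\Gamma_{ii}\le\lambda_i+o(1),\qquad\|G-\Theta\Gamma\Theta^\top\|=o(1),\qquad\Theta^\top G^2\Theta\preceq\Gamma^2+o(1)\Gamma.\tag{C.7}$$

**Step 4: Growth of the signal.** Dropping a positive semidefinite term from the update gives $\Gamma'\succeq\Gamma^{1/2}(I+Z)\Gamma^{1/2}$, where
$$Z=\xi(a_1a_2^\top+a_2a_1^\top-2I),\qquad a_1=\Gamma^{-1/2}\Theta^\top x,\qquad a_2=\Gamma^{-1/2}\Theta^\top Gx .$$
Here $\mathbb E\|a_1\|^2=\operatorname{Tr}\Gamma^{-1}$ and $\mathbb E\|a_2\|^2\le K\|G\|$. Therefore
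$$\mathbb E\|Z\|_F^2\le C\gamma^2(1+\operatorname{Tr}\Gamma^{-1}),\qquad \mathbb EZ=\gamma\,\Gamma^{-1/2}(\Lambda\Gamma+\Gamma\Lambda-2\Theta^\top G^2\Theta)\Gamma^{-1/2}.$$

Let $S'$ be the minimum of $S$ and the first time that
$$\operatorname{Tr}\Gamma_t^{-1}>(7K/\lambda_K)\big(1+d\exp(-\lambda_KF_t)\big).\tag{C.8}$$
Before $S'$, the conditional second moments of $Z_t$ sum to $O(\iota)$, because $\sum_t\gamma_t\exp(-\lambda_KF_t)=O(1)$. In particular, $\sum_{t<S'}\|Z_t\|_F^2=o(1)$ w.h.p.

Fix $i\le K$, and let $Y=(\Gamma^{-1})_{ii}$. Consider the unit vector $v=\Gamma^{-1/2}\mathbf e_i/\sqrt Y$. When $\|Z\|\le1/2$,
$$Y'\le Y(1-v^\top Zv+2\|Z\|^2).$$
By (C.7), $\mathbb E[v^\top Zv]\ge2\gamma(\lambda_i-1/Y-o(1))$. By Doob's inequality, the martingale part of $\sum_t v_t^\top Z_tv_t$ is uniformly $o(1)$ w.h.p. Thus, for $t\le t'\le S'$,
$$\log Y_{t'}\le\log Y_t-2\sum_{t\le u<t'}\gamma_u\big(\lambda_i-1/Y_u-o(1)\big)+o(1).$$
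Fix $b>1/\lambda_i$. Apply this bound from the last time in $[t,t')$ at which $Y\le b$, or from $t$ if there is none. Since $1/Y\le\|G\|=O(1)$, we get
$$Y_{t'}\le(1+o(1))\max\Big\{b,\ Y_t\exp\big(-2(\lambda_i-1/b-o(1))(F_{t'}-F_t)\big)\Big\}.\tag{C.9}$$

Initially $Y_0=(1+o(1))d$. Taking $b=3/\lambda_K$ in (C.9) shows that (C.8) fails at time $S'$, so $S'=S$. Taking $b$ large in terms of $\delta$ shows that $Y_t=O(1)$ once $F_t\ge(1+\delta/2)f_i\log d$. Restarting (C.9) there, with $b$ arbitrarily close to $1/\lambda_i$, gives
$$Y_t\le1/\lambda_i+o(1)\qquad\text{whenever }F_t\ge(1+\delta)f_i\log d.\tag{C.10}$$

**Step 5: Proof of (b).** Decreasing $\delta$ only strengthens (b). So we may assume that the intervals $[(1-\delta)f_i,(1+\delta)f_i]$, $i\le K$, are disjoint.

If $F_t/\log d\ge(1+\delta)f_i$, consider the positive semidefinite matrix $\Gamma-\mathbf e_i\mathbf e_i^\top/Y$. Its $(i,i)$ entry is $o(1)$ by (C.7) and (C.10), so row $i$ of $\Gamma$ is $\lambda_i\mathbf e_i^\top+o(1)$. If $F_t/\log d\le(1-\delta)f_i$, then row $i$ is $o(1)$ by Lemma 2.

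At most one index falls in neither case, so $\Gamma$ is diagonal up to $o(1)$. By (C.7), for each fixed $K'$,
$$\mathcal P\le\sigma^2+1+\sum_{i\le K}(\Gamma_{ii}^2-2\lambda_i\Gamma_{ii})+\sum_{n>K'}g_n^2+o(1).$$
Each term of the first sum is at most $o(1)$, and it equals $-\lambda_i^2+o(1)$ in the first case above. Applying (C.6) with $K'$ arbitrarily large proves (b). ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 2

**Setup.** Put $L=\ell_k\log d$, $T_1=N_1/d$, $T_2=(N-N_1)/d$ and
$$L'=\sqrt{T_1\log m}+2T_2/\sqrt m.$$
By the choice of $N_1$, $\Phi_m(L')=(1+o(1))N/d$. So (B.5) and the convexity of $\Phi_m$ give
$$(\sqrt{1+2\varepsilon}-o(1))L\le L'=O(L).\tag{D.1}$$
Let $\iota=\omega_0$. Then $\iota\ge\sqrt{8/m}$, so $\iota=\max_t\omega_t$. Also $\iota=o(1)$, because $N/d\ge\min\{L^2/\log m,\sqrt mL/4\}$.

Let $N'=N$ if $N_1=N$, and $N'=\lfloor(1+\varepsilon)N\rfloor$ otherwise. Then $\sum_{t<N'}\omega_t/d=O(L)$. As long as $\hat{\mathcal P}\ge p/2$, we therefore have $\gamma_t=O(\iota/d)$ and $F_t\le\bar F\log d$ for a constant $\bar F\ge f_1$. Let $C_1$ be the corresponding constant of Proposition 3, and put $\bar P=3C_1$.

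Let $S$ be the first time that $\mathcal P_t\le p$, or $\mathcal P_t>\bar P$, or $\hat{\mathcal P}_t<p/2$ with $t\ge J$, or $t=N'$. Proposition 3 applies to $S$.

**The loss estimate is accurate.** Before $S$, the variables $e_u^2-\mathcal P_u$ are martingale differences with bounded moments of every fixed order. Burkholder's inequality for the 20th moment and a union bound show that all their averages over windows of length $J$ are $o(1)$ w.h.p.

On the events $\mathcal E$, each step changes $U$ in Frobenius norm, and hence $\mathcal P$, by at most $d^{-1/2+o(1)}$. So $\mathcal P$ varies by $o(1)$ over a window, and $\hat{\mathcal P}_t=(1+o(1))\mathcal P_t\ge p-o(1)$ for $J\le t\le S$. The third stopping condition is never met.

**The loss stays bounded.** For $t\le\min(N_1,S)$ we have $Q_t\le(1-\varepsilon+o(1))\log m$ and $\iota F_t=O(\log m)$. Part (c) gives $z_t=o(1)$.

Later times occur only if $N_1<N$, in which case $\iota=O(m^{-1/2})$. At these times,
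$$d\gamma_t\mathcal P_t\le(1+o(1))\,4\sqrt{\mathcal P_t/2}\big/\sqrt m.\tag{D.2}$$
Part (d) gives $z_t^2\le\bar P/2+o(1)$, and part (a) gives $\mathcal P_t<\bar P$. Thus $S=\min(\mathcal T,N')$. Suppose, for a contradiction, that $\mathcal T>N'$.

**The rule covers the required length.** For $t<N_1$, part (b) gives $\mathcal P_t\le\pi_t^++o(1)$.

For the second phase, suppose that $\pi_t^+\le p_j$ and $\mathcal P_t\le\bar p$ on $[t_0,N)$, where $t_0\ge N_1$ and $j\le k$. Over $\lceil dm\sqrt{\log m}\rceil$ steps, $F$ grows by $\Omega(\sqrt{m\log m})$. From then on, (D.2), (d) and (b) give
$$\mathcal P_t\le p_j+\bar p/2+o(1).$$
Starting from $\bar p=\bar P$ and repeating a bounded number of times gives $\mathcal P_t\le2(1+\delta)p_j$.

Now suppose $F_N<(1+\delta)f_k\log d$. Then $\pi_t^+\in\{p_1,\dots,p_k\}$ for $t\le N$, and the bounds above give
$$\gamma_t\sqrt{\pi_t^+}\ge(1-o(1))\frac{\omega_t}d\quad(J\le t<N_1),\qquad \gamma_t\sqrt{\pi_t^+}\ge(1-\delta)\frac2{d\sqrt m}\quad(N_1\le t<N).$$
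The second bound may fail on $O(dm\sqrt{\log m})$ steps. These cost a length $O(\sqrt{m\log m})=o(L')$, since $L'=\Omega(\sqrt m\log m)$ whenever the second phase is present. Summing and using (D.1),
$$\sum_{t<N}\gamma_t\sqrt{\pi_t^+}\ge(1-\delta-o(1))\sqrt{(1-\varepsilon)(1+2\varepsilon)}\;L .$$
The left side is a Riemann sum of a bounded monotone function with mesh $o(1)$, so it is at most $(1+\delta)L+o(1)$. As $(1-\varepsilon)(1+2\varepsilon)>1$, this is impossible for small $\delta$. Hence $F_N\ge(1+\delta)f_k\log d$, and $\pi_{N'}^+\le p_{k+1}$.

**Conclusion.** If $N_1=N$, we already have $z_{N'}=o(1)$. Otherwise the last phase has $\Omega(dm\log m)$ steps, with $d\gamma_t\mathcal P_t=o(m^{-1/2})$, and it increases $F$ by $\Omega(\sqrt{m\log m})$. Part (d) again gives $z_{N'}=o(1)$.

In both cases, part (b) yields $\mathcal P_{N'}\le p_{k+1}+o(1)<p$. This contradicts $\mathcal T>N'$. ∎

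### D.2 Upper Bound in Theorem 3

Fix a small $\delta>0$. Take $\iota=\log m/\log d\ge m^{-1/2}$ and the constant rate $\gamma=(1-2\delta)\iota/(\Sigma_kd)$. Apply Proposition 3 with $\bar F=2f_k$ and $\bar P=C_1+1$. Let $S$ be the first time that
$$F_t\ge(1+\delta)f_k\log d,\qquad\text{or}\qquad Q_t>(1-\delta)\log m,\qquad\text{or}\qquad\mathcal P_t>\bar P .$$

Part (c) gives $z_t=o(1)$ for $t\le S$, so part (a) excludes the third condition. Part (b) gives
$$Q_S\le d\gamma\big((1+\delta)\Sigma_k+o(1)\big)\log d<(1-\delta)\log m,$$
which excludes the second.

Therefore $S=\lceil(1+\delta)f_k\log d/\gamma\rceil=(1+O(\delta))N_{\rm fix}$, and part (b) gives $\mathcal P_S\le p_{k+1}+o(1)<p$. ∎
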